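# Sharp sensitivity bounds for constrained Markov control processes with dominated transition laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alvarez-Mena and Hernández-Lerma proved convergence of the optimal values of constrained Markov control processes with countably many states and a fixed discount factor $\alpha$. We determine how far this extends to $\alpha\to1$ under their hypothesis that the transition laws are dominated by a measure of finite mass $M$. Consider two such models with the same costs in $[0,1]$, both with Slater margin $\eta\le 1/4$, whose transition probabilities agree within a factor $1+\varepsilon$. Put $h=\alpha/(1-\alpha)$. The worst-case difference of their values per unit of $\varepsilon$ is bounded in $\alpha$ if $M\le2$. For each fixed $M>2$ it is asymptotic to
$$\frac{\lceil M\rceil-2}{2\eta}\,\frac{\log h}{\log\log h}.$$
No ergodicity is assumed. We also find the order of this quantity uniformly in $M\ge3$ and $\alpha\ge1/2$. For dominated data and a uniform Slater margin, the convergence theorem therefore survives as $\alpha\to1$ if $\varepsilon\log h/\log\log h\to0$. A single model with two actions shows that this condition cannot be weakened.

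**Running title.** Sensitivity of dominated constrained MCPs.

**Key words and phrases.** Constrained Markov control processes, vanishing discount, entrywise perturbation, dominated transition law.

**AMS subject classification.** 90C40, 90C31, 60J10.

## 1 Introduction

This paper concerns the effect of errors in the transition law on the optimal value of a discounted constrained Markov control process (CCP) when the discount factor $\alpha$ is close to one. Our starting point is the theorem of Alvarez-Mena and Hernández-Lerma [3, Theorem 3.9]. It gives convergence of values when the transition law, costs, initial distribution and constraint constants vary together and $\alpha$ stays fixed. To handle unbounded costs, they assume that
$$Q(\cdot|x,a)\le\nu_0(\cdot)\quad\text{for all }(x,a),\qquad \nu_0(X)\le M<\infty. \tag{1.1}$$
We show that, for relative errors in $Q$, condition (1.1) makes the convergence almost uniform in $\alpha$. With $h=\alpha/(1-\alpha)$, the loss is at most of order $\log h/\log\log h$. We also construct models in which this loss occurs for every $M>2$. The two bounds have the same leading constant, which is a step function of $M$.

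The sensitivity of CCPs was studied in [1, 2, 3], and rates for finite approximations appear in [11]. Four kinds of quantitative estimate are available for Markov models.

- An error $\varepsilon$ in total variation changes normalized discounted costs by $O(h\varepsilon)$, and this is tight [7].
- For relative errors, the classical variance argument for bounded martingales gives $O(\sqrt h\,\varepsilon)$; compare [8, 4].
- Under uniform ergodicity there are bounds free of $h$, which depend on the rate of mixing [9].
- For relative errors in a model with $N$ states there are bounds of order $N\varepsilon$, free of both $h$ and the rate of mixing. These are due to O'Cinneide [10] for stationary distributions (see also [13]) and to Solan [12] for discounted values.

The last results are the closest to ours, but they give nothing when $X$ is infinite. Under (1.1) a chain has at most $M$ ergodic classes, so one might expect $M$ to replace $N$. We prove that, for $M\ge3$ and large $h$, the correct replacement has order $M\log h/\log\log h$. This is smaller than the first two estimates by an exponential, and it involves neither $N$ nor a mixing rate.

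Section 2 proves a covering theorem for dominated distributions on an interval, from which the upper bounds follow. Section 3 contains the model, the main results and an example. Section 4 treats uncontrolled chains, and section 5 completes the proofs. Section 6 comments on the hypotheses.

## 2 Dominated families of distributions

Throughout, $C$ denotes a positive absolute constant that may change from line to line, and
$$\Lambda(t):=\frac{\log(16+t)}{\log\log(16+t)},\qquad t\ge0 .$$
This function is increasing and exceeds $1$.

For a probability measure (p.m.) $p$ on $[0,1]$ with mean $\bar p$, define
$$d(p):=\min_u\int|z-u|\,p(dz),\qquad E_p(u):=\min\Big\{\int(z-u)^+p(dz),\ \int(u-z)^+p(dz)\Big\}.$$
The function $E_p$ is $1$-Lipschitz, and $E_p(u)=\int_u^1p((t,1])\,dt$ for $u\ge\bar p$. Moreover,
$$d(p)\le\int|z-u|\,p(dz)=|\bar p-u|+2E_p(u). \tag{2.1}$$
In section 4, $d$ will measure the one-step effect of a perturbation, whereas the accumulated value of $E_p(u)$ will be at most $1/4$ for each fixed $u$. We therefore want to bound $d$ using as few levels $u$ as possible.

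**Assumption 2.1** Let $M\ge1$ and $h>0$. The measure $\rho$ is carried by $[z_*,z^*]\subset[0,1]$ and has mass at most $M$.

(a) $\mathcal P$ is a finite family of p.m.'s $p\le\rho$.

(b) There are p.m.'s $p_*,p^*\le\rho$ with $\int(z-z_*)\,dp_*\le2/h$ and $\int(z^*-z)\,dp^*\le2/h$.

**Theorem 2.2** *Under Assumption 2.1 there is a finitely supported measure $w$ on $[0,1]$, of mass at most $W$, such that*
$$d(p)\le\delta+\int E_p\,dw\qquad\forall\,p\in\mathcal P. \tag{2.2}$$
*The pair $(W,\delta)$ can be any of the following.*

*(a) $W=CM\Lambda(h/M^2)$ and $\delta=M/h$.*

*(b) If $M>1$: $W=(2\lceil M\rceil-4+o(1))\Lambda(h)$ and $\delta=1/h$. Here $o(1)$ depends only on $M$ and $h$, and tends to $0$ as $h\to\infty$.*

*(c) If $M\le2$: $W=2$ and $\delta=18/h$.*

**Proof.** We may assume $z_*<z^*$. For (a) and (b), fix $\kappa\in(0,1/8]$ and $\delta>0$.

*Step 1: construction of $w$.* Choose $z_*=a_0<\dots<a_J=z^*$ by letting $a_j\le z^*$ be the largest point with $\rho((a_{j-1},a_j))\le\kappa$. Then $\rho((a_{j-1},a_j])\ge\kappa$ for $j<J$, so $J\le2M/\kappa$. Call the intervals $[a_{j-1},a_j]$ *cells*.

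Put weight $3$ at each $a_j$. In each cell $[a,b]$, put weight $4$ at each of $O(1/\kappa)$ equally spaced points, with spacing at most $\kappa(b-a)/56$. These weights total at most $CM/\kappa^2$.

Let $p\in\mathcal P$ have its mean in the cell $[a,b]$. Suppose that $r:=\bar p-a\le b-\bar p$; the other half of the cell is treated by reflection. There are three cases.

(i) $r\le\max\{\delta,E_p(a)\}$. Then (2.1) gives $d(p)\le\delta+3E_p(a)$.

(ii) $r>\kappa(b-a)/7$. At least half the mass of $p$ lies outside $(a,b)$, so $E_p(\bar p)\ge r/4$. The nearest grid point $u$ therefore has $E_p(u)\ge E_p(\bar p)/2$, and $d(p)\le2E_p(\bar p)\le4E_p(u)$.

(iii) $\delta<r\le\kappa(b-a)/7$ and $E_p(a)<r$. By (2.1) and Markov's inequality,
$$\int|z-a|\,dp\le3r,\qquad p((a,1])\le\kappa+\frac{3r}{b-a}\le2\kappa,\qquad E_p(\bar p)\ge(1-2\kappa)r. \tag{2.3}$$
In this case, say that $u$ *serves* $p$ if $E_p(u)\ge(1-3\kappa)r$. If it does, then
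$$d(p)\le2E_p(a)+E_p(u)/(1-3\kappa).$$
By (2.3), $p$ is served by its own mean.

Among the measures of type (iii) in this half-cell, repeatedly select an unserved one with the largest mean, and put weight $1/(1-3\kappa)$ at that mean. Stop when all are served by selected points. Once this is done in every half-cell, (2.2) holds.

*Step 2: spacing of the selected points.* List the points selected in the left half of $[a,b]$ as $a+r_1<\dots<a+r_n$, with corresponding measures $p_1,\dots,p_n$. We call this list a *left ladder*, and the pairs $(r_i,r_{i+1})$ its *steps*. Right ladders are defined by reflection.

The point $a+r_{i+1}$ does not serve $p_i$. Hence
$$\kappa r_i<E_{p_i}(a+r_i)-E_{p_i}(a+r_{i+1})\le(r_{i+1}-r_i)\,p_i((a+r_i,1]).$$
Together with (2.3), this gives
$$r_{i+1}\ge\tfrac32r_i,\qquad p_i((a+r_i,1])\ge\kappa r_i/r_{i+1}. \tag{2.4}$$
By (2.3) and Markov's inequality, $p_i$ has mass at most $\kappa r_i/(2r_{i+1})$ to the right of $a+6r_{i+1}/\kappa$. So the interval $I_i:=(a+r_i,\ a+6r_{i+1}/\kappa]$, which lies in $(a,b)$, satisfies
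$$\rho(I_i)\ge\frac{\kappa r_i}{2r_{i+1}}. \tag{2.5}$$

Suppose that $a+t$ belongs to several of the $I_i$. For all these indices except the largest, $r_{i+1}\in[\kappa t/6,t)$. By (2.4), the number of these indices is bounded in terms of $\kappa$ alone. Summing (2.5) and using $\rho((a,b))\le\kappa$, we obtain $\sum_{i<n}r_i/r_{i+1}\le C_\kappa$, where $C_\kappa$ depends only on $\kappa$. Thus, for every $R>1$,
$$\text{a ladder has at most }C_\kappa R\text{ steps with }r_{i+1}/r_i<R. \tag{2.6}$$

*Step 3: proof of (a).* Take $\kappa=1/8$, $\delta=M/h$ and $t=h/M^2$. Since $r_n/r_1\le(b-a)/\delta$, (2.6) shows that a ladder has at most
$$1+CR+\frac{\log(1+(b-a)/\delta)}{\log R}$$
points. There are $J\le16M$ cells, of total length at most $1$. By concavity, the sum of the numerators over the cells is at most
$$J\log\Big(1+\frac1{J\delta}\Big)\le16M\log(16+t).$$
The choice $R=\sqrt{\log(16+t)}\le\Lambda(t)$ proves (a).

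*Step 4: proof of (b).* Take $\delta=1/h$, keep $\kappa$ and $M$ fixed, and let $h$ be large. Put
$$R=\frac{\log h}{(\log\log h)^2},\qquad S=e^{\sqrt{\log h}},\qquad n_0=\lceil(\log h)^{2/3}\rceil,\qquad T=(3/2)^{n_0}.$$
Note that $S^2/T\to0$. Call step $i$ of a ladder with $n$ points *regular* if
$$R\le r_{i+1}/r_i\le S\quad\text{and}\quad n_0<i<n-n_0 .$$
By (2.6) and $r_n/r_1\le h$, a ladder has at most $C_\kappa R+\sqrt{\log h}+2n_0=o(\Lambda(h))$ other steps.

We claim that, for every $t>0$, at most $\lceil M\rceil-2$ left ladders have a regular step with $r_i\le t<r_{i+1}$.

Suppose that $N\ge1$ left ladders have such a step. For each of them, (2.4) gives
$$1/h<r_1\le t/T,\qquad b-a\ge r_n\ge Tt.$$
So the $N$ left endpoints $a$ and the point $z^*$ are at mutual distances at least $Tt$. Put $s=t/S$. Markov's inequality, applied to $p_1$ and to $p^*$, gives
$$\rho([a-s,a+s])\ge1-3S/T,\qquad\rho([z^*-s,z^*])\ge1-2S/T .$$

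Now take one of the $N$ regular steps. It has $r_i>s$ and $r_{i+1}\le St$, so $I_i\subset(a+s,\ a+6St/\kappa]$. By (2.5), $\rho(I_i)\ge\kappa/(2S)$. For large $h$, this interval and the preceding $N+1$ intervals are pairwise disjoint. As $N\le2M/\kappa$ and $S^2/T\to0$, we get
$$M\ge(N+1)\Big(1-\frac{3S}T\Big)+\frac{\kappa}{2S}>N+1$$
for all $h$ beyond a threshold depending only on $\kappa$ and $M$. This proves the claim.

Integrate the claim against $dt/t$ over $[1/h,1]$. Each regular step contributes at least $\log R$. Hence the left ladders together have at most $(\lceil M\rceil-2)\log h/\log R$ regular steps. The same holds for the right ladders, using $p_*$. The mass of $w$ is therefore at most
$$\Big(\frac{2\lceil M\rceil-4}{1-3\kappa}+o(1)\Big)\Lambda(h),$$
uniformly in $\rho$ and $\mathcal P$. Since $\kappa$ is arbitrary, (b) follows.

*Step 5: proof of (c).* Let $D=z^*-z_*$, and let $m_0$ be the mass of $p_*\wedge p^*$. Assumption 2.1(b) gives $m_0D\le4/h$. As $M\le2$, the measure $\rho-p_*\vee p^*$ has mass at most $m_0$. Consequently
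$$\int\min\{z-z_*,z^*-z\}\,d\rho\le\frac4h+\frac{m_0D}2\le\frac6h .$$
For $p\le\rho$, form $\tilde p$ by moving each point to the nearer endpoint of $[z_*,z^*]$. This changes $d(p)$ and each $E_p(u)$ by at most $6/h$. At the midpoint $u$ we have $d(\tilde p)=2E_{\tilde p}(u)$. Thus $d(p)\le2E_p(u)+18/h$. ∎

## 3 Sensitivity of values for CCPs

**The constrained problem.** The state space $X$ is countable, and the action sets $A(x)$ are nonempty Borel subsets of a Borel space. The other data are a transition law $Q$, an initial distribution $\gamma$, measurable costs $c^0,\dots,c^q$, and constants $k^1,\dots,k^q$. For $\alpha\in(0,1)$ and a policy $\pi$, put
$$V^i(\pi):=(1-\alpha)E^\pi_\gamma\sum_{t=0}^\infty\alpha^tc^i(x_t,a_t),\qquad h:=\frac{\alpha}{1-\alpha}.$$
The value of the problem is
$$\inf\mathrm{CCP}:=\inf\{V^0(\pi)\mid V^i(\pi)\le k^i,\ i=1,\dots,q\}.$$
The problem has *Slater margin* $\eta$ if some policy satisfies $V^i(\pi)\le k^i-\eta$ for all $i\ge1$.

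We use two standard facts (see [1] and [3, Proposition 3.6]). Every policy has the same vector $(V^0,\dots,V^q)$ as some randomized stationary policy, and the set of these vectors is convex. We need no compactness or continuity in the action variable.

Write $\operatorname{dist}(Q,Q')\le\varepsilon$ if
$$(1+\varepsilon)^{-1}Q(y|x,a)\le Q'(y|x,a)\le(1+\varepsilon)Q(y|x,a)\qquad\forall\,x,a,y. \tag{3.1}$$

**Assumption 3.1** The problems $\mathrm{CCP}$ and $\mathrm{CCP}'$ differ only in their transition laws $Q$ and $Q'$. In addition:

(a) $Q$ and $Q'$ satisfy (1.1) with the same $\nu_0$;

(b) all costs take values in $[0,1]$;

(c) both problems have Slater margin $\eta$.

Let $K(M,\alpha,\eta)$ be the smallest constant such that
$$|\inf\mathrm{CCP}-\inf\mathrm{CCP}'|\le K(M,\alpha,\eta)\,\varepsilon$$
whenever Assumption 3.1 and (3.1) hold. The state space, the action sets, $q$ and $\varepsilon>0$ are arbitrary.

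**Theorem 3.2** *Let $0<\eta\le1/4$.*

*(a) If $1\le M\le2$, then $K(M,\alpha,\eta)\le23/\eta$ for all $\alpha$.*

*(b) For fixed $M>2$ and $\eta$,*
$$K(M,\alpha,\eta)\sim\frac{\lceil M\rceil-2}{2\eta}\,\frac{\log h}{\log\log h}\qquad\text{as }\alpha\to1.$$

*(c) For all $M\ge3$ and $\alpha\ge1/2$, the quantity $K(M,\alpha,\eta)$ lies between two positive absolute constant multiples of*
$$\eta^{-1}\min\{\sqrt h,\ M\Lambda(h/M^2)\}.$$

*The lower bounds hold already for finite models with one constraint and at most two actions per state.*

**Joint convergence with the discount factor.** Next consider models indexed by $n\in\mathbb N\cup\{\infty\}$, with common $X$, $A(x)$ and $q$. Let $\mathrm{CCP}_n(\alpha)$ be the $n$th problem with discount factor $\alpha$. Take any sequence $\alpha_n\in(0,1)$, and put $h_n=\alpha_n/(1-\alpha_n)$.

**Assumption 3.3** (a) There are a finite measure $\nu_0$ and a $\nu_0$-integrable function $g$ such that $Q_n(\cdot|x,a)\le\nu_0$, $\gamma_n\le\nu_0$ and $|c^i_n(x,a)|\le g(x)$ for all $n\le\infty$ and all $i,x,a$.

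(b) For every $x$ and $i$, $c_n^i(x,\cdot)\to c^i_\infty(x,\cdot)$ uniformly on $A(x)$. Also, $\gamma_n\to\gamma_\infty$ pointwise and $k_n\to k_\infty$.

(c) The problems $\mathrm{CCP}_\infty(\alpha_n)$ have a common Slater margin $\eta>0$.

(d) $\operatorname{dist}(Q_n,Q_\infty)\le\varepsilon_n$, where $\varepsilon_n\to0$.

Parts (a) and (b) are taken from the unbounded case of [3], with the bound on $\gamma_n$ added.

**Theorem 3.4** *Suppose that Assumption 3.3 holds, and that either $\nu_0(X)\le2$ or*
$$\varepsilon_n\Lambda(h_n)\to0. \tag{3.2}$$
*Then $\inf\mathrm{CCP}_n(\alpha_n)-\inf\mathrm{CCP}_\infty(\alpha_n)\to0$.*

Both theorems are proved in section 5. The extremal models in Theorem 3.2 depend on $\alpha$. The following example shows that (3.2) is sharp even for one fixed limiting model.

**Example 3.5** Fix $b\in(0,1/2]$. For $\varepsilon\in[0,1]$ we define a law $Q^\varepsilon$. The process starts at a state $o$, and there are two absorbing states $x_+$ and $x_-$. From $o$ it moves to a state $e_i$ with probability $b2^{-i}$, for $i\ge1$, and otherwise stays at $o$.

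Two directed paths, each with $\ell_i=2^i$ edges and its own interior states, lead from $e_i$ to $x_+$ and to $x_-$. At $e_i$ the controller either returns to $o$ or *enters*. No other state offers a choice. After entering, the process follows each edge toward $x_-$ with probability $\omega_i=b4^{-i}$, and each edge toward $x_+$ with probability $(1+\varepsilon)\omega_i$. At $e_i$ and at the interior states, the remaining probability goes to $o$.

Let $c^0=0$ at $x_+$ and $c^0=1$ elsewhere. Take the inactive constraint $c^1=0$, $k^1=1$.

The return probabilities that depend on $\varepsilon$ are at least $5/8$ and change by at most $\varepsilon/8$. Hence $\operatorname{dist}(Q^0,Q^\varepsilon)\le\varepsilon$. All the laws are dominated by the measure with mass $1$ at each of $o,x_+,x_-$, mass $b2^{-i}$ at $e_i$, and mass $2\omega_i$ at each interior state of the $i$th pair of paths. Its total mass is at most $3+5b$.

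Write $v_\varepsilon(\alpha)$ for the value. Under $Q^0$, every policy gives $x_+$ and $x_-$ the same discounted occupation. Thus
$$v_0(\alpha)\ge1/2\qquad\forall\,\alpha. \tag{3.3}$$

For large $h$, choose $i$ so that $\ell:=\ell_i\in(\Lambda(h)/8,\Lambda(h)/4]$, and enter only at $e_i$. An excursion from $o$ lasts at most $\ell+1$ steps. Under $Q^\varepsilon$ it ends at $x_-$ with probability $(b/\ell)(b/\ell^2)^\ell$, and at $x_+$ with $(1+\varepsilon)^\ell$ times that probability. So the absorption time $\tau$ satisfies
$$E\tau\le(\ell+1)(\ell/b)(\ell^2/b)^\ell\le h^{1/2+o(1)}.$$
Since $V^0\le P(x_\tau=x_-)+(1-\alpha)E\tau$, we obtain
$$v_\varepsilon(\alpha)\le\frac1{2+\varepsilon\Lambda(h)/8}+o(1)\qquad\text{as }\alpha\to1, \tag{3.4}$$
uniformly in $\varepsilon$.

Now take any $\alpha_n$ and $\varepsilon_n\to0$ that violate (3.2). Assumption 3.3 holds with $Q_n=Q^{\varepsilon_n}$ and $Q_\infty=Q^0$. By (3.3) and (3.4), the conclusion of Theorem 3.4 fails.

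## 4 Technical preliminaries

Let $P$ be a transition matrix on $X$, let $\gamma$ be an initial distribution, and let $c:X\to[0,1]$. Define
$$v=(1-\alpha)(I-\alpha P)^{-1}c,\qquad\mu=(1-\alpha)\gamma(I-\alpha P)^{-1},\qquad V=\gamma v=\mu c.$$
Then
$$v=(1-\alpha)c+\alpha Pv,\qquad\mu=(1-\alpha)\gamma+\alpha\mu P. \tag{4.1}$$
Let $p_x$ be the image of $P(\cdot|x)$ under $v$. The first lemma is a discounted form of the usual local time and variance bounds for a bounded martingale.

**Lemma 4.1** *For every $u\in[0,1]$,*
$$h\sum_x\mu(x)E_{p_x}(u)\le V(1-V),\qquad h\sum_x\mu(x)\operatorname{Var}(p_x)\le V(1-V).$$

**Proof.** Let $f$ be continuous and convex on $[0,1]$. By (4.1), $f(v)\le(1-\alpha)f(c)+\alpha f(Pv)$. Integrate against $\mu$ and use $\alpha\mu P=\mu-(1-\alpha)\gamma$. This gives
$$h\sum_x\mu(x)\Big[\int f\,dp_x-f(\bar p_x)\Big]\le\mu f(c)-\gamma f(v)\le Vf(1)+(1-V)f(0)-f(V).$$
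For $f(z)=|z-u|/2$, the bracket is $E_{p_x}(u)$ and the right side is $\min\{u,V\}(1-\max\{u,V\})\le V(1-V)$. The choice $f(z)=z^2$ gives the second inequality. ∎

**Proposition 4.2** *Let $P$ and $P'$ satisfy (1.1) with the same $\nu_0$, and let $\operatorname{dist}(P,P')\le\varepsilon$. Let $V_\theta$ be the cost under $P_\theta=(1-\theta)P+\theta P'$, for $0\le\theta\le1$. For each applicable pair $(W,\delta)$ in Theorem 2.2,*
$$\Big|\frac{dV_\theta}{d\theta}\Big|\le\varepsilon\min\Big\{WV_\theta(1-V_\theta)+h\delta,\ \tfrac12\sqrt h\Big\}. \tag{4.2}$$

**Proof.** Form $v$, $\mu$ and $p_x$ from $P_\theta$. Differentiating the resolvent gives $dV_\theta/d\theta=h\,\mu(P'-P)v$. The rows of $P'-P$ sum to zero, and $|P'-P|\le\varepsilon P_\theta$ entrywise. Hence
$$|dV_\theta/d\theta|\le\varepsilon h\sum_x\mu(x)d(p_x). \tag{4.3}$$
Since $d(p)^2\le\operatorname{Var}(p)$, Lemma 4.1 and the Cauchy–Schwarz inequality give the bound $\varepsilon\sqrt h/2$.

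For the other bound, let $\rho$ be the image of $\nu_0$ under $v$, and put $z_*=\inf v$ and $z^*=\sup v$. Then $p_x\le\rho$, and (4.1) gives $|\bar p_x-v(x)|\le1/h$. States at which $v$ is within $1/h$ of $z_*$ and of $z^*$ therefore provide the measures in Assumption 2.1(b).

Apply Theorem 2.2 to $\{p_x\mid x\in F\}$, where $F\subset X$ is finite. By Lemma 4.1,
$$h\sum_{x\in F}\mu(x)d(p_x)\le h\delta+WV_\theta(1-V_\theta).$$
Let $F$ increase to $X$ and use (4.3). ∎

**A family of sensitive chains.** The lower bounds borrow two devices from hypothesis testing with finite memory: moves triggered by long runs [5], and a line of states whose two ends are hard to leave [6].

Fix integers $m\ge2$ and $\ell\ge1$, and numbers $b,\xi\in(0,1]$. Put $\omega=b/(8\ell)$. Take states $1,\dots,m$, called *hubs*. Put $\xi_1=\xi_m=\xi$, and $\xi_i=1$ for the other hubs. From each hub $i$ to each neighboring hub $i\pm1$, draw a directed path with $\ell$ edges and $\ell-1$ new interior states.

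For $\beta\in[1/2,2]$, the matrix $P^\beta$ gives each edge of this path probability $\omega\beta^{\pm1}$, except that the first edge has probability $\xi_i\omega\beta^{\pm1}$. At hub $i$, and at the interior states of the paths leaving it, the remaining probability goes to hub $i$. The chain starts at hub $1$.

**Lemma 4.3** *Let $\alpha\ge1/2$ and $\sigma:=(16\ell/b)^\ell/h$.*

*(a) All the $P^\beta$ are dominated by one measure, which has mass $1$ at each hub and total mass at most $m+b(m-1)/2$.*

*(b) If $1/2\le\beta\le\beta'\le2$, then $\operatorname{dist}(P^\beta,P^{\beta'})\le\beta'/\beta-1$.*

*(c) The measure $\mu$ of $P^\beta$ gives the hubs total mass at least $1/(1+6\omega)\ge1/2$. For hubs $i<j$,*
$$\big|\xi_j\mu(j)-\beta^{2\ell(j-i)}\xi_i\mu(i)\big|\le m\sigma\max\{1,\beta\}^{2\ell m}. \tag{4.4}$$

**Proof.** (a) Give mass $2\omega$ to each of the $2(m-1)(\ell-1)$ interior states.

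(b) Put $\varepsilon=\beta'/\beta-1$. Edge probabilities change by a factor $(1+\varepsilon)^{\pm1}$. Return probabilities are at least $1/2$ and change by at most $4\omega\varepsilon\le\varepsilon/2$.

(c) By (4.1), the $r$th interior state of the path from $i$ to $i\pm1$ has mass $\xi_i\mu(i)(\alpha\omega\beta^{\pm1})^r$. The paths leaving $i$ thus carry interior mass at most $4\omega\mu(i)/(1-2\omega)\le6\omega\mu(i)$. This proves the first assertion.

Now sum the second equation in (4.1) over hubs $1,\dots,i$ and the interior states of the paths leaving them. The only transitions across the boundary of this set are the last edges of the two paths between $i$ and $i+1$. We obtain
$$\big|\beta^\ell\xi_i\mu(i)-\beta^{-\ell}\xi_{i+1}\mu(i+1)\big|\le\frac{1-\alpha}{(\alpha\omega)^\ell}\le\sigma .$$
Iteration gives (4.4). ∎

The last lemma turns a sensitive chain into a sensitive CCP without increasing $M$.

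**Lemma 4.4** *Let $P,P'$ be as in Proposition 4.2, both started at a state $o$ with $\nu_0(o)\ge1$. Suppose their costs satisfy $\Delta:=V'-V>0$.*

*(a) If $V\ge\eta$, then $K(M,\alpha,\eta)\ge\Delta/(\varepsilon(\Delta+\eta))$.*

*(b) If $c\ge\eta$ everywhere, then $K(M,\alpha,\eta)\ge\Delta/(\varepsilon\eta)$.*

**Proof.** (a) Give the original action the costs $(c^0,c^1)=(0,c(x))$. In both models, add an action at $o$ that stays at $o$ and has costs $(1,V-\eta)$. Put $k^1=V$.

For a policy in the first model, let $t$ be the normalized discounted frequency of the new action, and let $\mu^\circ$ be the occupation of states under the original action. The balance equation is
$$\mu^\circ=(1-\alpha)(1-t)\delta_o+\alpha\mu^\circ P,$$
so $\mu^\circ=(1-t)\mu$. Hence $V^0=t$ and $V^1=(1-t)V+t(V-\eta)$. In the second model, likewise, $V^0=t$ and $V^1=(1-t)V'+t(V-\eta)$.

Every $t\in[0,1]$ is attainable by convexity, and $t=1$ gives Slater margin $\eta$ in both models. The two values are $0$ and $\Delta/(\Delta+\eta)$.

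(b) Cut the segment from $P$ to $P'$ into $n$ equal pieces. The endpoints of each piece are at distance at most $\varepsilon/n$, and on some piece the cost rises by at least $\Delta/n$. Apply (a) to that piece and let $n\to\infty$. ∎

## 5 Proof of the main results

**Proof of Theorem 3.2: upper bounds.** Let $u'=\inf\mathrm{CCP}'$, and let $\varphi$ be a stationary policy feasible for $\mathrm{CCP}$. The two matrices induced by $\varphi$ satisfy the hypotheses of Proposition 4.2. Write $V^i_\theta$ for the costs of $\varphi$ along the segment joining them. Then
$$|V^i_\theta-V^i_0|\le\Delta:=\varepsilon(W/4+h\delta).$$

As in [3, Lemma 5.1], we restore feasibility by mixing. In $\mathrm{CCP}'$, combine the cost vector of $\varphi$ with that of a Slater policy, giving the latter weight $t=\Delta/(\Delta+\eta)$. The mixture is feasible, so $u'\le(1-t)V_1^0+t$. Equivalently,
$$u'\le V^0_1+(1-u')\Delta/\eta. \tag{5.1}$$

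If $V^0_\theta\ge u'$ for some $\theta$, then $u'-V_0^0\le\Delta$. Otherwise (4.2) gives $V^0_1-V^0_0\le\varepsilon(Wu'+h\delta)$, and (5.1) yields
$$u'-V_0^0\le\varepsilon\Big[Wu'+\frac{W(1-u')}{4\eta}+h\delta\Big(1+\frac1\eta\Big)\Big].$$
Use $1\le1/(4\eta)$, take the infimum over $\varphi$, and then interchange the two problems. In both cases we obtain
$$K(M,\alpha,\eta)\le\frac W{4\eta}+h\delta\Big(1+\frac1\eta\Big). \tag{5.2}$$
We may also take $\Delta=\varepsilon\sqrt h/2$ in (5.1), which gives $K\le(1+1/\eta)\sqrt h/2$. This inequality and (5.2), with the three pairs of Theorem 2.2, give all the upper bounds.

**Lower bound in (b).** Let $m=\lceil M\rceil-1\ge2$, and fix $b\in(0,1]$ with $m+b(m-1)/2\le M$. For large $h$, let $\ell$ be the largest integer with
$$(16\ell/b)^\ell\le h/\log h,$$
and put $\xi=(\log h)^{-1/2}$. Then $\ell\sim\Lambda(h)$, while $\omega$, $\xi$ and $\sigma/\xi$ all tend to $0$.

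Fix $s>0$ and take $\beta=e^{-s/(2\ell)}$ and $\beta'=e^{s/(2\ell)}$. The corresponding chains are at distance at most $\varepsilon=e^{s/\ell}-1\sim s/\Lambda(h)$.

By Lemma 4.3(c), in both chains the interior states have total mass $O(\omega)$, and the hubs other than $1$ and $m$ have mass $O(\xi+\sigma)$. Thus $\mu(1)+\mu(m)\to1$, and likewise for $\mu'$. Dividing (4.4) for $(i,j)=(1,m)$ by $\xi$ gives
$$\mu(m)-e^{-(m-1)s}\mu(1)\to0,\qquad\mu'(m)-e^{(m-1)s}\mu'(1)\to0 .$$
Let $c$ be the indicator of hub $m$. Then
$$V\to\frac1{1+e^{(m-1)s}},\qquad V'-V\to\Delta_s:=\tanh\frac{(m-1)s}2. \tag{5.3}$$
For small $s$ we eventually have $V>1/4\ge\eta$. Lemma 4.4(a) then shows that
$$\liminf_{\alpha\to1}\frac{K(M,\alpha,\eta)}{\Lambda(h)}\ge\frac{\Delta_s}{s(\Delta_s+\eta)} .$$
As $s\to0$, the right side tends to $(m-1)/(2\eta)=(\lceil M\rceil-2)/(2\eta)$.

**Lower bound in (c).** We first prove that
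$$K(M,\alpha,\eta)\ge\frac{m\ell}{48\eta}\quad\text{if $m\ge2$ is even, }\ m\le\frac{2M}3\ \text{ and }\ 24m^2(16\ell)^\ell\le h. \tag{5.4}$$
Use Lemma 4.3 with $b=\xi=1$, $\beta=1$ and $\beta'=2^{1/(m\ell)}$. The dominating mass is at most $M$, the distance is at most $1/(m\ell)$, and $m^2\sigma\le1/24$.

Let $H_-$ and $H_+$ be the first and last $m/2$ hubs. Summing (4.4) with $j=i+m/2$ gives
$$|\mu(H_+)-\mu(H_-)|\le\tfrac12m^2\sigma,\qquad|\mu'(H_+)-2\mu'(H_-)|\le2m^2\sigma .$$
Since $\mu'(H_-)+\mu'(H_+)\ge1/2$, the second inequality implies
$$\mu'(H_+)-\mu'(H_-)\ge\tfrac16-\tfrac43m^2\sigma.$$
For the cost $c=\frac34+\frac14(I_{H_+}-I_{H_-})$ we therefore have $V'-V\ge1/48$. Lemma 4.4(b) proves (5.4).

It remains to choose the parameters.

- If $h\ge384M^2$, take $m=2\lfloor M/3\rfloor\ge M/3$ and the largest $\ell$ with $24(16\ell)^\ell\le h/M^2$. Then $\ell\ge\Lambda(h/M^2)/C$.
- If $1536\le h<384M^2$, take $\ell=1$ and the largest even $m\le\min\{2M/3,\sqrt{h/384}\}$. Then $m\ge2$ and $m\ge\sqrt h/C$.
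- If $1\le h<1536$, take two states with costs $1/2$ and $1$, and $\nu_0=(1,1)$. Let every row of $P$ be $(1/2,1/2)$ and every row of $P'$ be $(1/3,2/3)$. Here $\varepsilon=1/2$ and $V'-V=\alpha/12$, so Lemma 4.4(b) gives $K\ge1/(12\eta)$.

This completes the proof of Theorem 3.2. ∎

**Proof of Theorem 3.4.** Put $M=\nu_0(X)$. For a stationary policy $\varphi$, let $\mu_n$ and $\tilde\mu_n$ be its state occupation measures in $\mathrm{CCP}_n(\alpha_n)$ and $\mathrm{CCP}_\infty(\alpha_n)$. By (4.1), both are at most $\nu_0$. Proposition 4.2, applied to indicator costs, gives
$$\|\mu_n-\tilde\mu_n\|_1\le\|\gamma_n-\gamma_\infty\|_1+CM\Lambda(h_n)\varepsilon_n .$$
If $M\le2$, the last term can be replaced with $C\varepsilon_n$. In either case, by Scheffé's theorem, the bound tends to $0$. It does not depend on $\varphi$.

For any $R>0$, the $i$th costs of $\varphi$ in the two problems differ by at most
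$$\sum_x\nu_0(x)\sup_{a\in A(x)}|c_n^i(x,a)-c^i_\infty(x,a)|+R\|\mu_n-\tilde\mu_n\|_1+\sum_{g(x)>R}g(x)\nu_0(x).$$
The first term tends to $0$ by dominated convergence. Letting $n\to\infty$ and then $R\to\infty$, we see that the largest of these differences, over all $i$ and $\varphi$, tends to $0$. Add $\max_i|k_n^i-k_\infty^i|$ to it, and call the sum $\zeta_n$.

For large $n$, both problems have Slater margin $\eta/2$. A stationary policy feasible for one violates the constraints of the other by at most $\zeta_n$. Mixing with a Slater policy, with weight $2\zeta_n/\eta$, restores feasibility. All expected costs are bounded in absolute value by $G=\sum_xg(x)\nu_0(x)$. Hence the two values differ by at most $\zeta_n(1+4G/\eta)$, which tends to $0$. ∎

## 6 Further remarks

**Remark 6.1 (Absolute errors.)** The relative distance (3.1) cannot be replaced with total variation, even when $M=2$. Take two absorbing states with costs $0$ and $1$, and start at the first. Introducing a transition to the second with probability $\varepsilon$ changes the value from $0$ to $h\varepsilon/(1+h\varepsilon)$.

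**Remark 6.2 (The critical window.)** Fix $M>2$, and let $\alpha\to1$ with $\varepsilon\Lambda(h)\to s\in(0,\infty)$. For uncontrolled chains as in Proposition 4.2, the supremum of $|V'-V|$ converges to
$$\tanh\frac{(\lceil M\rceil-2)s}{2}.$$
The lower bound is (5.3). For the upper bound, take $W$ from Theorem 2.2(b) and put $\lambda=\varepsilon W$, so that $\lambda\to2(\lceil M\rceil-2)s$. Let $y$ solve $\dot y=\lambda y(1-y)$ with $y(0)=V$. By (4.2) and Gronwall's inequality, $V'\le y(1)+\varepsilon e^\lambda$. Finally, $y(1)-y(0)\le\tanh(\lambda/4)$.

**Remark 6.3 (The vanishing discount limit.)** In Example 3.5, (3.4) gives $v_\varepsilon(\alpha)\to0$ as $\alpha\to1$ for every fixed $\varepsilon>0$, whereas $v_0(\alpha)\ge1/2$. For finite models the limiting value is continuous under relative perturbations [12]. This continuity therefore fails for countable models with two actions, under (1.1) with any $M>3$. For a single fixed model we have determined only the order of the threshold, and only for $M>3$. The exact constant in Theorem 3.2(b) refers to the worst case over all models.
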